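\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\hw}{\hat\omega}

\title{Second-order regression models sharpen to the edge of stability\\ from far below it, and without tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with a large step size $\eta$ often raises the curvature of the loss until it is close to $2/\eta$. Agarwala, Pedregosa and Pennington proved a version of this for a quadratic model with two parameters, tuned eigenvalues $\{1,-\eps\}$, and an initialization already near the edge of stability. For large random quadratic models their evidence was numerical. We prove the phenomenon for the Gaussian quadratic regression model itself, with $P\to\infty$ parameters and up to a small constant times $P$ datapoints. Throughout an explicit window of learning rates, gradient descent started at a small sharpness of about $\alpha^2/\eta$ converges to zero loss, and its final sharpness $\lambda_\infty$ satisfies
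$\frac1{18\log(1/\alpha)}<2-\eta\lambda_\infty<\frac1{5\log(1/\alpha)}$.
For the original two-parameter model we prove $\eta\lambda_\infty=2-\eps/2+O(\eps^2)$ from almost every initialization in an explicit region that reaches down to zero sharpness, and we show that the window is optimal. Both results come from one law: the gap to the edge is asymptotically half the relative variance of the spectral measure of the Jacobian.
\end{abstract}

\section{Introduction}

Networks trained by full-batch gradient descent (GD) typically pass through two stages \citep{cohen}. The top curvature first grows, which is called \emph{progressive sharpening}. It then stays near $2/\eta$, the \emph{edge of stability} (EOS). A model that is linear in its parameters does neither under squared loss, so \citet{app} proposed studying models that are quadratic in their parameters. Their main theorem treats one datapoint, two parameters, and a quadratic form with eigenvalues $1$ and $-\eps$. It provides an open set of initializations whose final sharpness is within $O(\eps)$ of the edge. The initializations in their proof start near the edge, and the small gap comes from the small eigenvalue. Their simulations suggest that large random models need no such arrangements, and they ask how the final gap in those models depends on the initialization.

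Much has been proved since. The limiting sharpness is known for several products of scalars \citep{zhu,ahn,song,gana}, and \citet{liu} establish sharpening in a network of width one. For quadratic models, \citet{chen} classify the cases that reduce exactly to a cubic map, and \citet{zhang} prove convergence for a diagonal network with two features. In arbitrary dimension, \citet{damian} explain stabilization while assuming sharpening, and \citet{mac25}, \citet{mac26} and \citet{ganb} analyze GD near a manifold of minima. To our knowledge, no earlier result follows an unstructured high-dimensional quadratic model from low sharpness to convergence at the edge.

We give such a result. We first write GD on one datapoint as a cubic map whose parameter drifts at a speed set by a spectral variance. This gives a global version of the theorem of \citet{app}, with the exact constant and the optimal window (Theorem~\ref{thm:two}). We then show that, when the spectrum is continuous, GD from a small initialization makes this variance small by itself (Theorem~\ref{thm:cont}). Finally we treat the Gaussian model with many datapoints (Theorem~\ref{thm:gauss}), which is our main result.

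\section{Quartic loss on one datapoint}

\subsection{Model definition}

Let the residual $z(\theta)$ be a quadratic polynomial on $\mathbb R^P$, with gradient $J$ and constant Hessian $Q$, and let the loss be $z^2/2$. As in \citet{app}, the \emph{sharpness} $\lambda$ is the top eigenvalue of the neural tangent kernel (NTK), here $|J|^2$. At zero loss it equals the top eigenvalue of the loss Hessian.

For any $q>0$, the substitution
\begin{equation}\label{eq:scale}
(z,J,Q)\mapsto(\eta qz,\ \eta^{1/2}J,\ Q/q)
\end{equation}
turns the learning rate into $1$ and the sharpness into $\eta\lambda$. We use these units, with $\|Q\|\le1$, unless $\eta$ is displayed. If $(\om_i,e_i)$ are the eigenpairs of $Q$, the spectral measure of the Jacobian is $\mu_t=\sum_i(J_t\cdot e_i)^2\delta_{\om_i}$. Since $J_{t+1}=(I-z_tQ)J_t$, GD becomes
\begin{equation}\label{eq:gd}
z_{t+1}=z_t-z_t\int\Big(1-\frac{\om z_t}2\Big)\,d\mu_t(\om),\qquad
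d\mu_{t+1}(\om)=(1-\om z_t)^2\,d\mu_t(\om).
\end{equation}
This recursion makes sense for any finite measure $\mu_0$ on $[-1,1]$. We write $T_t$ for the total mass of $\mu_t$, so that $T_t=\eta\lambda_t$. We write $m_t$ for the mean of $\mu_t/T_t$, and $v_t$ for its variance divided by $m_t^2$.

\subsection{Gradient descent}

\subsubsection{Reduction to a cubic map}

Define
\[
x=mz,\qquad \beta=T/2-x,\qquad y=\beta-1,\qquad f_\beta(x)=(x+\beta)(1-x)^2-\beta .
\]
If $v=0$, then $\beta$ is conserved and $x_{t+1}=f_\beta(x_t)$. This is the map studied by \citet{chen}. Its fixed point $0$ has sharpness $2\beta$ and loses stability at $\beta=1$. The value of $f_\beta$ at its local maximum is
\[
M(\beta)=\tfrac4{27}(1+\beta)^3-\beta .
\]
The function $M$ is increasing for $\beta\ge1/2$ and equals $1$ at
\[
b_*=\tfrac{3\sqrt3}2-1=1.598\ldots
\]
Below $b_*$, the dynamics keeps the factor $1-x$ positive. This range extends well past $\sqrt5-1$, where the two-cycle of $f_\beta$ becomes unstable, so our proofs cannot rely on following a two-cycle throughout training.

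\subsubsection{Edge of stability regime}

For small $v>0$, the parameter $\beta$ moves by $O(v)$ per step, so a convergent trajectory that starts at $\beta>1$ must cross $\beta=1$ slowly. To study the crossing, put
\[
\phi(x)=\frac{x^2}{1-x},\qquad h=\phi(x)-y .
\]
The curve $h=0$ consists of two-cycles of $f_\beta$. Near $x=y=0$, Lemma~\ref{lem:exact} gives
\[
y_{t+1}-y_t\approx-v_tx_t^2,\qquad h_{t+1}-h_t\approx-4x_t^2\,(h_t-v_t/4).
\]
Thus $h$ relaxes to $v/4$ much faster than $y$ moves. At convergence $2-T=2h$, and we obtain the \emph{variance law} $2-\eta\lambda_\infty\approx v/2$. Proposition~\ref{prop:capture} is its rigorous form, valid in every dimension. We first apply it to the model of \citet{app} (Appendix~\ref{app:two}).

\begin{theorem}\label{thm:two}
Run GD with learning rate $\eta$ on $z^2/2$, where $z=\frac12(\theta_1^2-\eps\theta_2^2-E)$ and $e_0=\eta E/2<1$. Set $a=\eta\theta_1^2/2$ and $b=\eta(\eps\theta_2^2+E)/2$, and let $K$ be a compact subset of
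\[
\Omega=\{(a,b):\ 1<b<b_*,\ \ 0<a<1+b\}.
\]
There are $\eps_0,C>0$, depending only on $K$ and $e_0$, with the following property. For $0<\eps\le\eps_0$ and almost every $(a_0,b_0)\in K$, GD converges to a point of zero loss, and
\[
\Big|\eta\lambda_\infty-2+\frac{(1-e_0)\eps}2\Big|\le C\eps^2 .
\]
For $E=0$, the statement becomes false if either endpoint of $(1,b_*)$ is moved outward.
\end{theorem}

The initial sharpness is $\eta\lambda_0=2a_0+O(\eps)$, which can be as small as we like. The theorem therefore includes the whole sharpening stage. For $E=0$, \citet{app} derived the constant $1/2$ for a truncated recursion and confirmed it numerically. For GD itself they proved the bound $O(\eps)$.

\section{Quadratic regression model}

\subsection{General model}

With $D$ datapoints the residual is the vector
\[
z(\theta)=z_0+G\theta+\tfrac12Q(\theta,\theta)\in\mathbb R^D,\qquad Q(\theta,\theta)_i=\theta^\top Q_i\theta .
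\]
The loss is $|z|^2/2$ and training starts at $\theta=0$. The Jacobian is $J=G+Q(\theta,\cdot)$, and $\lambda$ is the top eigenvalue of $JJ^\top$. The substitution \eqref{eq:scale} still applies.

The \emph{Gaussian model} is the rotation-invariant ensemble of \citet[Section 3]{app}. The entries of $G$ are $N(0,\sigma_J^2)$. Each $Q_i$ is symmetric, with $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. These entries are independent of each other and of $z_0$. Each $Q_i$ has an asymptotically semicircular spectrum, so nothing in the model plays the role of $\eps$.

\subsection{Gradient flow dynamics}

Consider first one datapoint and a continuous spectrum. Call a probability measure $\mu$ on $[-1,1]$ \emph{admissible} if its restriction to $(1/2,1)$ has a continuous positive density. The semicircle and uniform laws are examples. We initialize at
\begin{equation}\label{eq:init}
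z_0=-b,\qquad \mu_0=\alpha^2\mu,\qquad\text{and write }L=\log(1/\alpha).
\end{equation}
Gradient flow multiplies $\mu_0$ by $e^{2s\om}$, where $\dot s=-z$. It stops when $\alpha^2\int\frac{e^{2s\om}-1}{2\om}\,d\mu=b$. As $\alpha\to0$, the stopping value of $s$ diverges, the mass collects at $\om=1$, and the final sharpness tends to $2b$. For $b>1$ this solution is unstable for GD.

\subsection{Gradient descent dynamics}

GD instead multiplies $\mu_0$ by $p_t^2$, where $p_t(\om)=\prod_{s<t}(1-\om z_s)$. Wherever the factors are positive, $\log p_t$ is concave, with curvature of order $\sum_{s<t}z_s^2$. This holds however irregular the sequence $z_s$ is. The sharpening stage alone contributes order $L$ to that sum, so $\mu_t$ forms a single narrow peak. The oscillations then push the peak into the interior of the spectrum, until the variance law stops it. Appendix~\ref{app:cont} proves the following.

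\begin{theorem}\label{thm:cont}
Let $\mu$ be admissible and $1<b<b_*$. There are $\alpha_0>0$ and a countable set $\mathcal N$ such that, for $\alpha\in(0,\alpha_0)\setminus\mathcal N$, the solution of \eqref{eq:gd} and \eqref{eq:init} has $z_t\to0$ geometrically and $T_t\to T_\infty$, where
\[
\frac1{18L}<2-T_\infty<\frac1{5L}.
\]
As $\alpha\to0$ outside $\mathcal N$, we have $\lim_tm_t\to1/b$ and
\[
2-T_\infty=\frac{1+o(1)}{4R},\qquad R=\sum_{t\ge0}\Big(\frac{z_t}{b-z_t}\Big)^2 .
\]
For fixed $\alpha\in(0,\alpha_0)\setminus\mathcal N$, consider any sequence of finite-dimensional models with $\|Q\|\le1$, $z_0\to-b$ and $\mu_0\to\alpha^2\mu$ weakly. Then GD converges to zero loss for all but finitely many of them, and their final sharpness tends to $T_\infty$.
\end{theorem}

The set $\mathcal N$ consists of those $\alpha$ for which some iterate lands exactly on a minimum.

In the Gaussian model we may rotate data space so that $z_0$ lies along the first axis. The first datapoint then follows Theorem~\ref{thm:cont} for the semicircle law. The other $D-1$ residuals stay small, and their NTK eigenvalues end near $b^2/2$, inside the stable range. This gives our main result (Appendix~\ref{app:gauss}).

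\begin{theorem}\label{thm:gauss}
Let $1<b<b_*$. There are $\alpha_0>0$ and a countable set $\mathcal N$ such that every $\alpha\in(0,\alpha_0)\setminus\mathcal N$ has a $\rho>0$ with the following property. Consider Gaussian models with $P\to\infty$, $1\le D\le\rho P$, and
\[
\eta P\sigma_J^2=\alpha^2,\qquad 2\eta\sqrt P\,|z_0|\to b\ \text{ in probability}.
\]
With probability tending to one, GD converges to a point of zero loss, and
\[
\eta\lambda_0\le2\alpha^2,\qquad
2-\frac1{5\log(1/\alpha)}<\eta\lambda_\infty<2-\frac1{18\log(1/\alpha)} .
\]
\end{theorem}

If $z_0$ has independent $N(0,\sigma_z^2)$ entries and $D\to\infty$, the condition on $z_0$ reads $2\eta\sigma_z\sqrt{DP}\to b$. Thus $\sigma_z$ determines a window of learning rates that lead to the edge, and $\sigma_J$ determines the final distance from it.

\section{Discussion}

\subsection{Lessons from the variance law}

In these models GD ends near $2/\eta$ because the Jacobian is nearly an eigenvector of $Q$. The two-parameter model obtains this from its eigenvalues, which force $v=O(\eps)$. A model with a continuous spectrum obtains it from training: sharpening acts as a power iteration and leaves $v$ of order $1/L$. A longer sharpening stage therefore ends closer to the edge. The learning rate also decides what is learned. Gradient flow selects the top of the spectrum, while GD selects the interior point $1/b$.

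\subsection{Future work}

In Theorem~\ref{thm:gauss} the ratio $\rho$ depends on $\alpha$ and $b$ and is not explicit. The theorem does not cover ratios such as $D/P=1/2$, which \citet{app} simulate. We determine $L(2-T_\infty)$ within a factor of $3.6$, but we do not prove that it converges as $\alpha\to0$. Finally, we prove that $b_*$ is optimal only for two parameters. Beyond $b_*$, the polynomial $p_t$ can acquire zeros in the positive part of the spectrum, and the concavity argument no longer applies.

\begin{thebibliography}{99}
\bibitem[Agarwala et~al.(2022)]{app} A.~Agarwala, F.~Pedregosa and J.~Pennington. Second-order regression models exhibit progressive sharpening to the edge of stability. arXiv:2210.04860, 2022.
\bibitem[Ahn et~al.(2023)]{ahn} K.~Ahn, S.~Bubeck, S.~Chewi, Y.~T. Lee, F.~Suarez and Y.~Zhang. Learning threshold neurons via edge of stability. NeurIPS, 2023.
\bibitem[Chen and Bruna(2023)]{bruna} L.~Chen and J.~Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.
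\bibitem[Chen et~al.(2023)]{chen} X.~Chen, K.~Balasubramanian, P.~Ghosal and B.~Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
\bibitem[Cohen et~al.(2021)]{cohen} J.~Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter and A.~Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
\bibitem[Damian et~al.(2023)]{damian} A.~Damian, E.~Nichani and J.~D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.
\bibitem[Davidson and Szarek(2001)]{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Even et~al.(2023)]{even} M.~Even, S.~Pesme, S.~Gunasekar and N.~Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. NeurIPS, 2023.
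\bibitem[Gan(2026a)]{gana} E.~Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.
\bibitem[Gan(2026b)]{ganb} E.~Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
\bibitem[Kreisler et~al.(2023)]{kreisler} I.~Kreisler, M.~S. Nacson, D.~Soudry and Y.~Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. ICML, 2023.
\bibitem[Liu et~al.(2025)]{liu} L.~Liu, Z.~Zhang, S.~Du and T.~Zhao. A minimalist example of edge-of-stability and progressive sharpening. NeurIPS, 2025.
\bibitem[Lorz et~al.(2011)]{lorz} A.~Lorz, S.~Mirrahimi and B.~Perthame. Dirac mass dynamics in multidimensional nonlocal parabolic equations. \emph{Comm. Partial Differential Equations} 36, 2011.
\bibitem[MacDonald et~al.(2025)]{mac25} L.~E. MacDonald, H.~Min, L.~Palma, S.~Tarmoun, Z.~Xu and R.~Vidal. Convergence rates for gradient descent on the edge of stability in overparametrised least squares. arXiv:2510.17506, 2025.
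\bibitem[MacDonald and Vidal(2026)]{mac26} L.~E. MacDonald and R.~Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
\bibitem[Song and Yun(2023)]{song} M.~Song and C.~Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
\bibitem[Zhang and Karbasi(2024)]{zhang} P.~Zhang and A.~Karbasi. Criteria and bias of parameterized linear regression under edge of stability regime. arXiv:2412.08025, 2024.
\bibitem[Zhu et~al.(2023)]{zhu} X.~Zhu, Z.~Wang, X.~Wang, M.~Zhou and R.~Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR, 2023.
\end{thebibliography}

\appendix

\section{Connection to other models}

\subsection{Low-dimensional models of the edge of stability}

The idea of measuring distance to a curve of two-cycles is due to earlier work \citep{app,zhu,song,gana}. The two-cycles of the scalar quartic loss are analyzed by \citet{bruna}. Our $h$ is a coordinate of this kind, chosen so that it obeys an exact one-step recursion for any spectrum. Appendix~\ref{app:two} uses a conserved quantity of gradient flow that decreases under GD, in the spirit of \citet{kreisler}.

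\subsection{Diagonal linear networks}

A diagonal linear network on one datapoint is a quadratic model with a symmetric spectrum. For two features, \citet{zhang} show that GD from a small initialization converges after shifting weight to the smaller feature, in a window that lies within $1<b<1.13$ in our units. They already view the dynamics as a one-dimensional map with a moving parameter. Theorem~\ref{thm:cont} describes a continuous version of this shift, and the continuity is what makes GD stop at the edge. \citet{even} show that accumulated squared gradients govern the implicit bias of such networks. The sum $R$ plays a similar role here.

\subsection{Selection models}

Equation~\eqref{eq:gd} resembles a Lotka--Volterra model with trait $\om$. \citet{lorz} use concavity of the log-density to obtain a single moving peak in such models. We borrow that idea, but none of their results.

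\section{One-datapoint dynamics}

\subsection{Derivation of the $x$--$\beta$ equations}

In this appendix a prime on a dynamical variable denotes its value after one step. Let $w$ be the third central moment of $\mu_t/T_t$ divided by $m^3$. If $m\ge1/2$, then $|w|\le4v$. Define
\[
g=1-(\beta+x)(2-x),\qquad N=(1-x)^2+x^2v,\qquad \chi=\frac{-2(1-x)v+xw}N ,
\]
and note that $f_\beta(x)=xg$.

\begin{lemma}\label{lem:exact}
If $m\ge1/2$ and $x<1$, then
\begin{equation}\label{eq:exact}
z'=gz,\qquad T'=NT,\qquad x'=(1+x\chi)f_\beta(x),\qquad \beta'=\beta+x^2\big[(\beta+x)v-\chi g\big].
\end{equation}
If moreover $|x|,|y|,v$ are below a small absolute constant, then
\begin{equation}\label{eq:local}
y'=y-vx^2\big(1+O(|x|+|y|)\big),\qquad h'=(1-Ax^2)h+x^2F .
\end{equation}
Here $A(x,y)$ and $F(x,y,v,w)$ are analytic near the origin. They satisfy $A=4+O(|x|+|y|)$ and $F=v(1+O(|x|+|y|))$, with absolute implied constants.
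\end{lemma}

\begin{proof}
The first formula is \eqref{eq:gd} with $T=2(\beta+x)$. Write $1-\om z=(1-x)-z(\om-m)$. Integrating its square against $1$ and against $\om-m$ gives $T'=NT$ and $m'=(1+x\chi)m$. The remaining formulas in \eqref{eq:exact} follow from $x'=m'z'$ and $\beta'=T'/2-x'$.

Write $f=f_\beta(x)$. We have $\phi(x)=(1-x)+(1-x)^{-1}-2$, so $h=(1-x)^{-1}-x-\beta$. Direct substitution gives
\[
x-f=x(2-x)(\beta+x),\qquad (1-x)(1-f)-1=-x(2-x)(1-x)h .
\]
Hence, whenever $x,f<1$,
\begin{equation}\label{eq:phi}
\phi(f)-\phi(x)=(x-f)\Big(1-\frac1{(1-x)(1-f)}\Big)=-Ax^2h,\qquad A=\frac{(2-x)^2(\beta+x)}{1-f}.
\end{equation}
Now $h'=[\phi(f)-y]+[\phi(x')-\phi(f)]-[y'-y]$. This is the second formula in \eqref{eq:local}, with
\[
F=g^2\Big[\frac{(1+x\chi)^2}{1-(1+x\chi)f}-\frac1{1-f}\Big]+\chi g-(\beta+x)v .
\]
The estimates follow because $g=-1+O(|x|+|y|)$, $\chi=-2v(1+O(|x|))$, and the bracket in $F$ is $O(|x\chi|)$.
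\end{proof}

\subsection{The variance law}

\begin{proposition}\label{prop:capture}
There are absolute constants $C_0$ and $r_0\in(0,1/100]$ such that, for every $\kappa\in(0,1/10)$ and $r\in(0,r_0]$, there are $\delta,\bar v>0$ with the following property. Let a solution of \eqref{eq:gd} satisfy $T_0\ge\kappa^2$, $\beta_0\ge1+\kappa$, and
\begin{equation}\label{eq:hyp}
m_t\ge\tfrac12,\qquad v_t\le\bar v,\qquad -2\le z_t\le1-\kappa,\qquad T_t\le40\qquad\text{for all }t\le n .
\end{equation}
Let $\tau$ be the first $t\le n$ with $y_t\le\delta$, and set $\tau=\infty$ if there is none.
\begin{enumerate}
\item[(a)] For $\tau\le t\le n$ we have $|x_t|\le r$ and $|y_t|\le r$.
\item[(b)] Suppose that $n=\infty$, that $z_t\to0$, and that no $z_t$ is zero. Then $\tau<\infty$ and $T_t\to T_\infty\le2$. If $0<v_-\le v_t\le v_+$ for $t\ge\tau$, then
\[
\frac\delta{4v_+}\le\sum_{t\ge\tau}x_t^2\le\frac{2r}{v_-}
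\]
and
\[
(1-C_0r)\frac{v_-}2-e^{-\delta/(2v_+)}\le2-T_\infty\le(1+C_0r)\frac{v_+}2+e^{-\delta/(2v_+)} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:exact}, we can choose $r_0$ so that $|x|,|y|,v\le r_0$ implies
\begin{equation}\label{eq:crude}
|x'|\le2|x|,\qquad 2\le A\le5,\qquad 0\le F\le2v,\qquad vx^2/2\le y-y'\le2vx^2 .
\end{equation}
We will take $\delta,\bar v\le r^2/4$.

\emph{A trapping region.} Let $\mathcal R=\{|x|\le r,\ y\le\delta,\ h\le r^2/4\}$. In $\mathcal R$ we have $y=\phi(x)-h\ge-r^2/4$, so \eqref{eq:crude} applies and $y'\le y$. Next, $h'$ is a convex combination of $h$ and $F/A\le\bar v$, so $h'\le r^2/4$. Finally,
$(x')^2=(1-x')(h'+y')\le(1+2r)r^2/2\le r^2$.
Thus the trajectory cannot leave $\mathcal R$ up to time $n$.

\emph{Entry into the region.} Let $I=[-1+\kappa^2/4,\,1-\kappa]$. From $1+f_1(x)=(1+x)(1-x)^2$ we see that $f_1\le5/27$ on $I$, that $f_1(x)\ge x$ for $x\le0$, and that $f_1(x)\ge-1+\kappa^2$ for $x>0$. So $f_1(I)\subset I$. At $\beta=1$ we have $h=\phi(x)$, so \eqref{eq:phi} gives $\phi(f_1(x))<\phi(x)$ on $I\setminus\{0\}$. By compactness, some iterate $f_1^k$, $k\ge1$, maps $I$ into $[-r/8,r/8]$.

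Under \eqref{eq:hyp} we have $N\ge\kappa^2$, so \eqref{eq:exact} gives $|\beta'-\beta|+|x'-f_\beta(x)|\le C_\kappa\bar v$. Require $\delta\le\kappa^2/8$ and $kC_\kappa\bar v\le\delta/2$, and suppose $\tau<\infty$. Then $\tau\ge k$, and $\delta/2\le y_t\le2\delta$ for $\tau-k\le t\le\tau$.

We also have $T_t\ge\kappa^2$ for $t\le\tau$. Indeed, $T$ does not decrease when $x\le0$, and if $x>0$ before time $\tau$, then $T>2$ and $T'\ge2\kappa^2$. It follows that $x_{\tau-k}=T_{\tau-k}/2-1-y_{\tau-k}$ lies in $I$. Each of the next $k$ steps differs from $f_1$ by $O(\delta)$. If $\delta$ is small enough in terms of $\kappa$ and $r$, then $|x_\tau|\le r/4$ and $h_\tau\le\phi(x_\tau)\le r^2/4$. The trajectory is therefore in $\mathcal R$ at time $\tau$, which proves (a).

\emph{The limit.} Under the hypotheses of (b), $\liminf y_t\le0$. Otherwise $|z_{t+1}/z_t|=|g_t|$ would eventually exceed $1$. So $\tau<\infty$, and from then on $y_t$ decreases to a limit $y_\infty\le0$ with $\delta/2\le y_\tau-y_\infty\le r$. Summing the last inequality in \eqref{eq:crude} gives the bounds on $\sum x_t^2$.

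Since $x_t\to0$, we have $2-T_\infty=-2y_\infty=2h_\infty$. Iterating \eqref{eq:local} gives $h_\infty=\Pi h_\tau+(1-\Pi)B$, where
\[
\Pi=\prod_{t\ge\tau}(1-A_tx_t^2)\le e^{-\delta/(2v_+)}
\]
and $B$ is a weighted average of the numbers $F_t/A_t=(1+O(r))v_t/4$. As $|h_\tau-B|\le1/2$, we get $|2h_\infty-2B|\le\Pi$, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Put $d=b-e_0$. In rescaled units, $z=a-b$, the spectral measure is $2a\delta_1+2\eps d\,\delta_{-\eps}$, and
\[
a'=a(1-z)^2,\qquad d'=d(1+\eps z)^2 .
\]
For $-2\le z<1$, the function $V=\log d+\eps\log a$ satisfies
\begin{equation}\label{eq:lyap}
V'-V\le2\eps\big(z+\log(1-z)\big)\le-\eps z^2/9 .
\end{equation}
Choose $\kappa<1/10$ so that, on $K$, we have $a_0\ge\kappa$, $z_0\le1-\kappa$, $b_0\ge1+2\kappa$ and $M(b_0+\kappa)\le1-2\kappa$. Fix $r=\min(r_0,(1-e_0)/4)$. Constants below depend only on $K$ and $e_0$, and $\eps$ is small.

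\subsubsection{Global bounds}

We show by induction that, for all $t$,
\begin{equation}\label{eq:ind}
a_t\ge\kappa^2/2,\qquad z_t\le1-\kappa,\qquad 1/2\le b_t\le b_0+\kappa .
\end{equation}
Suppose this holds up to time $n$. At those times the normalized spectral measure gives weight $\eps d/a+O(\eps^2)$ to $-\eps$, so
\begin{equation}\label{eq:mom}
m=1+O(\eps),\quad \beta=b+O(\eps),\quad v=\eps d/a+O(\eps^2),\quad w=-\eps d/a+O(\eps^2).
\end{equation}
Proposition~\ref{prop:capture}(a) applies and gives $\beta_n\ge1-r$. Hence $b_n\ge1-2r$, and $b_{n+1}=b_n+O(\eps)\ge1/2$.

Since $a'=a(1+b-a)^2\le\frac4{27}(1+b)^3$, we have $z_{n+1}\le M(b_n)+O(\eps)\le1-\kappa$. If $z_n\le0$, then $a_{n+1}\ge a_n$. Otherwise $a_{n+1}\ge b_n\kappa^2\ge\kappa^2/2$. Finally, \eqref{eq:lyap} gives $d_{n+1}\le d_0(a_0/a_{n+1})^\eps\le d_0+\kappa$. This proves \eqref{eq:ind}.

We have also shown that $d_t\ge(1-e_0)/2$. So $V$ is bounded below, and \eqref{eq:lyap} gives $z_t\to0$. Each $z_t$ is a polynomial in $(a_0,b_0)$. It is not the zero polynomial, because at $a_0=b_0>1$ its derivative in $a_0$ is $(1-T_0)^t\ne0$. Outside a null set, Proposition~\ref{prop:capture}(b) therefore applies, with $v_\pm$ of order $\eps$. It gives $|y_\infty|=O(\eps)$ and $\sum_{t\ge\tau}x_t^2\ge c/\eps$.

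\subsubsection{The final value}

For $t\ge\tau$ we have $d/a=(1-e_0+y)/(1+x+y)+O(\eps)$. Let $h_*=(1-e_0)\eps/4$. The analytic function $F$ vanishes at $v=w=0$ and equals $v$ at $x=y=0$. Substituting \eqref{eq:mom} and expanding therefore gives
\[
F-Ah_*=\gamma\eps x+\eps\,O(x^2+|y|+\eps)
\]
for a constant $\gamma$ that depends only on $e_0$. We remove the odd term by setting $H=h-h_*+\frac12\gamma\eps x^3$. Since $(x')^3=-x^3(1+O(|x|+|y|))$, equation \eqref{eq:local} gives
\[
H'=(1-Ax^2)H+\eps x^2\,O(x^2+|y|+\eps).
\]
Now $x^2\le2(h+y)\le2|H|+2|y|+O(\eps)$ and $A\ge2$. For small $\eps$ it follows that
\[
|H'|\le(1-x^2)|H|+C\eps x^2(|y|+\eps).
\]
Let $s_t=\sum_{j>t}x_j^2$. By \eqref{eq:crude} and the bound on $y_\infty$, we have $|y_t|\le C\eps(1+s_t)$. Iterating from time $\tau$,
\[
|H_\infty|\le e^{-c/\eps}+C\eps^2\sum_{t\ge\tau}x_t^2(1+s_t)e^{-s_t}=O(\eps^2),
\]
because the sum is a Riemann sum, with mesh at most $r^2$, of the decreasing integrable function $(1+s)e^{-s}$. Hence $2-T_\infty=2h_*+O(\eps^2)$. In particular $|g_t|\to|1-T_\infty|<1$. So $z_t$ decays geometrically and the parameters converge.

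\subsubsection{Optimality of the window}

Let $E=0$. A minimum with $a=b\in(0,1)$ has sharpness $2b(1+\eps)$. For small $\eps$, Lemma~\ref{lem:stable} below shows that all nearby initializations converge with nearly that sharpness. So the lower endpoint cannot be decreased.

Now let $b_*<b_0<2$ and $\eps<1/4$. At $a_0=(1+b_0)/3$ we have $b_1\le b_0$, so $z_1\ge M(b_0)>1$. At $a_0=b_0$ we have $z_1=0$. Some $a_0$ between these values gives $z_1=1$, and hence $a_2=0$. From then on, $b_{t+1}=b_t(1-\eps b_t)^2\to0$.

For $\zeta\le1/3$, the set $\{\max(a,b)<\zeta\}$ is invariant: the larger coordinate does not increase, and the smaller one grows by at most $|z|$. By continuity, an open set of initializations around the point just constructed enters this set, and so has $\limsup T_t\le4\zeta$. That point lies on a compact segment that does not depend on $\eps$. So the upper endpoint cannot be increased. \qed

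\section{Quadratic regression model dynamics}

\subsection{Concentration of the spectral measure}

Fix an admissible $\mu$ and $b\in(1,b_*)$. Choose $\kappa<1/10$ with $b\ge1+2\kappa$ and $M(b)\le1-2\kappa$. Constants may depend on $\mu$ and $b$. The symbol $o(1)$ refers to $\alpha\to0$ and is uniform in time. Primes now denote derivatives in $\om$.

By induction on \eqref{eq:gd}, we have $d\mu_t=\alpha^2p_t^2\,d\mu$ and the first identity below. The second defines $W_t$:
\begin{equation}\label{eq:int}
z_t+b=\alpha^2\int\frac{p_t^2-1}{2\om}\,d\mu,\qquad W_t=\alpha^2\int\Big(\frac{p_t-1}\om\Big)^2d\mu .
\end{equation}
Both integrands are polynomials. In a finite model, $W_t$ is the squared distance of $\theta_t$ from the initialization.

Let $t_1=\lfloor L/2\rfloor$. While $|z_t|\le8/5$, we have $T_{t+1}\le(13/5)^2T_t\le e^2T_t$ and $|z_{t+1}-z_t|\le3T_t$. Since $b<8/5$, induction gives, for small $\alpha$,
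\begin{equation}\label{eq:early}
T_t\le\alpha,\qquad z_t=-b+O(\alpha)\qquad(t\le t_1).
\end{equation}
Write $\Phi_t=\log p_t$ and $S_t=\sum_{s<t}z_s^2$. Call a time $t\ge t_1$ \emph{good} if
\begin{enumerate}
\item[(G1)] $-8/5\le z_s\le1-\kappa$ for all $s<t$;
\item[(G2)] $T_t\le40$;
\item[(G3)] $\Phi_t'(3/5)\ge0$;
\item[(G4)] $|p_t|\le3$ on $[-1,0]$.
\end{enumerate}
Under (G1), every factor $1-\om z_s$ lies in $[\kappa,13/5]$ for $\om\in[-1/2,1]$. On that interval,
\begin{equation}\label{eq:concave}
S_t/7\le-\Phi_t''\le CS_t,\qquad |\Phi_t'''|\le CS_t .
\end{equation}
Let $\hw_t$ be the maximizer of $\Phi_t$ on $[-1/2,1]$. Condition (G3) says that $\hw_t\ge3/5$.

\begin{lemma}\label{lem:conc}
At every good time, $L/3\le S_t\le CL$ and
\[
m_t=\hw_t+o(1),\quad v_t=o(1),\quad z_t+b=(1+o(1))\frac{T_t}{2m_t},\quad W_t=(1+o(1))\frac{T_t}{m_t^2}.
\]
If moreover $T_t\ge1$ and $\hw_t$ lies in a fixed compact subset of $(1/2,1)$, then
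\begin{equation}\label{eq:laplace}
m_t^2v_t=\frac{1+o(1)}{2|\Phi_t''(\hw_t)|},\qquad \Phi_t(\hw_t)=L+O(\log L).
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $t$. The lower bound on $S$ follows from \eqref{eq:early}. By (G3) and \eqref{eq:concave}, $\Phi'\ge S/70$ on $[0,1/2]$. Since $\Phi(0)=0$, we get $\Phi\ge\Phi(1/2)\ge S/140$ on $[1/2,3/5]$. Therefore
\[
40\ge T\ge c\alpha^2e^{2\Phi(1/2)}\ge c\alpha^2e^{S/70}.
\]
This gives $S\le CL$, $\Phi(1/2)\le L+C$ and $\alpha^2/T=O(\alpha^c)$. The mean value theorem and \eqref{eq:concave} then give $|\Phi'|\le CL$ on $[-1/2,1]$.

Fix $u\in(0,1/20)$. By \eqref{eq:concave}, the values of $\Phi$ on $[\hw-u,\hw]$ exceed those on $[-1/2,\hw-2u]$ by at least $u^2S/7$. The first interval lies in $[1/2,1]$, so its $\mu$-measure is at least some $c_u>0$. The same comparison works to the right of $\hw$ if $\hw+2u\le1$. Also, (G4) gives $\mu_t([-1,0])\le9\alpha^2$. Together these show that
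\begin{equation}\label{eq:tail}
\mu_t\big(|\om-\hw|>2u\big)\le C_u\alpha^{c_u}T .
\end{equation}
As $u$ is arbitrary, the claims about $m$ and $v$ follow.

On $[-1/2,1/2]$ we have $|p^j-1|/|\om|\le CL\max(1,p^j)$ for $j=1,2$, and on $[-1,-1/2]$ the integrands in \eqref{eq:int} are bounded. So $[-1,1/2]$ contributes at most $CL^2(\alpha^2+\mu_t([-1,1/2]))=o(T)$ to either expression in \eqref{eq:int}. On $[1/2,1]$, replacing $p^2-1$ or $(p-1)^2$ by $p^2$ costs $O(\alpha^2+\alpha\sqrt T)=o(T)$, by Cauchy--Schwarz. Now \eqref{eq:tail} gives the formulas for $z+b$ and $W$.

For the last claim, note that $\Phi'(\hw)=0$. By \eqref{eq:tail}, we may restrict to a small fixed neighborhood of $\hw$ at a cost of $O(\alpha^c)=o(1/L)$. There the density of $\mu$ is uniformly continuous and bounded away from zero. Substitute $\om=\hw+\xi/\sqrt{2|\Phi''(\hw)|}$. By \eqref{eq:concave}, $2\Phi(\om)-2\Phi(\hw)$ equals $-\xi^2/2+O(|\xi|^3/\sqrt L)$ and is at most $-c\xi^2$. By dominated convergence, the variance of $\xi$ tends to $1$, and $T$ is of order $\alpha^2e^{2\Phi(\hw)}L^{-1/2}$. This is \eqref{eq:laplace}.
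\end{proof}

\subsection{Convergence near a stable minimum}

The following standard argument holds in every dimension. Write $\|Q\|=\sup_{|u|=1}\|\sum_iu_iQ_i\|$.

\begin{lemma}\label{lem:stable}
For each $\gamma\in(0,1/2)$ there are $\zeta,C_\gamma>0$ with the following property. Suppose that $\eta=1$, $\|Q\|\le6$, $|z_n|\le\zeta$, and that the spectrum of $J_nJ_n^\top$ lies in $[2\gamma,2-2\gamma]$. Then GD converges to a point of zero loss, and $\|J_\infty J_\infty^\top-J_nJ_n^\top\|\le C_\gamma|z_n|$.
\end{lemma}

\begin{proof}
Take $\zeta\le\gamma/12$. As long as the spectrum stays in $[\gamma,2-\gamma]$, the step has length at most $\sqrt2|z_t|$. Hence
\[
|z_{t+1}|\le(1-\gamma)|z_t|+6|z_t|^2\le(1-\gamma/2)|z_t|,\qquad \|J_{t+1}-J_t\|\le9|z_t| .
\]
So $J$ moves by at most $18|z_n|/\gamma$ in total. For small $\zeta$, the spectrum never leaves $[\gamma,2-\gamma]$, and the steps are summable.
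\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}\label{app:cont}

Fix $r\le r_0$, and let $\alpha$ be small in terms of $\mu$, $b$ and $r$.

\subsubsection{Every time $t\ge t_1$ is good}

Time $t_1$ is good by \eqref{eq:early}. Suppose that $t_1,\dots,n$ are good. At these times, Lemma~\ref{lem:conc} and the identity $z_{t+1}=f_{\beta_t}(x_t)/m_t$ give
\begin{equation}\label{eq:eff}
z_t>-b,\qquad \beta_t=bm_t+o(1),\qquad z_{t+1}+b=(z_t+b)(1-m_tz_t)^2+o(1).
\end{equation}
The error terms come from (G1)--(G4) at the single time $t$, so they do not accumulate. We check the four conditions at time $n+1$.

\emph{(G1) and (G2).} If $z_t\le0$, then \eqref{eq:eff} and $m_t\le1$ give $z_{t+1}\le M(b)+o(1)$. If $0<z_t<1$, then \eqref{eq:gd} gives $z_{t+1}\le z_t$. Thus
\begin{equation}\label{eq:zmax}
z_t\le M(b)+o(1)\le1-\kappa\qquad(t\le n),
\end{equation}
and (G1) follows. Also $T_n\le(2+o(1))(1+b)\le5.3$, so $T_{n+1}\le(13/5)^2\cdot5.3<40$.

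\emph{(G3).} Let $t_0>t_1$ be the first time with $T_t\ge\kappa^2$, possibly infinite. For $t<t_0$ and $t\le n$, Lemma~\ref{lem:conc} and \eqref{eq:early} give $z_t<0$. So $\hw_t=1$ and $\beta_t=b+o(1)\ge1+\kappa$ for $t_1\le t\le\min(t_0,n)$. If $t_0\le n$, apply Proposition~\ref{prop:capture} starting from $t_0$. Otherwise set $\tau=\infty$. In both cases, for $t_1\le t\le n$,
\begin{equation}\label{eq:dich}
\beta_t>1\quad\text{if }t<\tau,\qquad |x_t|,|y_t|\le r\quad\text{if }t\ge\tau .
\end{equation}
By \eqref{eq:eff}, $\hw_n\ge0.99/b_*-o(1)\ge0.61$. Then \eqref{eq:concave} gives $\Phi_n'(3/5)\ge S_n/700\ge L/2100$. One step changes this derivative by $O(1)$, so (G3) holds at $n+1$.

\emph{(G4).} Fix $\xi\in[0,1]$, and put $\pi_s=|1+\xi z_s|$ and $n_1=\min(\tau,n+1)$. We claim that $\prod_{s<n_1}\pi_s\le2$. If $z_s\le0$, then $\pi_s\le1$. If $z_s>0$, then $\pi_s\le2$. In this second case $(\beta_s+x_s)(2-x_s)\ge2$ by \eqref{eq:dich}, so $z_{s+1}\le-z_s$. Consider such an index $s$ with $s+2<n_1$.
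\begin{itemize}
\item If $1+\xi z_{s+1}\ge0$, then $\pi_s\pi_{s+1}\le1-\xi^2z_s^2\le1$.
\item If $-1/2\le1+\xi z_{s+1}<0$, then again $\pi_s\pi_{s+1}\le1$.
\item Otherwise $\xi>15/16$ and $-8/5<-b<z_{s+1}<-3/2$. By \eqref{eq:eff},
\[
z_{s+2}\le-\tfrac32+\tfrac1{10}\big(\tfrac{13}5\big)^2+o(1)<-\tfrac45 .
\]
Hence $\pi_{s+1},\pi_{s+2}\le3/5$, and $\pi_s\pi_{s+1}\pi_{s+2}<1$.
\end{itemize}
These blocks are disjoint, because only the first residual in each is positive. At most one of the last two indices has a positive residual. This proves the claim, and so proves (G4) when $\tau>n$.

If $\tau\le n$, let $Z=\sum_{\tau\le s<n}z_s$. By \eqref{eq:dich}, $|z_s|\le0.02$ and $|T_s-2|\le0.04$ for $\tau\le s\le n$. If $Z>0$, then the inequality $1-\om z\le e^{-\om z}$ gives
\[
(1-o(1))T_n\le\mu_n([1/2,1])\le e^{-Z}T_\tau .
\]
So $Z\le0.05$ in every case, and $|p_{n+1}(-\xi)|\le2e^{\xi(Z+z_n)}<3$. This completes the induction.

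\subsubsection{The final value}

Lemma~\ref{lem:conc} now gives $S_\infty\le CL$, so $z_t\to0$ and $t_0<\infty$. Each $z_t$ is a polynomial in $\alpha$ that equals $-b$ at $\alpha=0$. Let $\mathcal N$ be the countable set of all their roots, and take $\alpha\notin\mathcal N$. Then Proposition~\ref{prop:capture}(b) applies. The implied constants below do not depend on $r$.

For $t\ge\tau$, \eqref{eq:eff} and \eqref{eq:dich} show that $m_t$ and $\hw_t$ both equal $1/b+O(r)$. For small $r$, \eqref{eq:laplace} therefore applies, and $v_t$ is of order $1/L$. Proposition~\ref{prop:capture}(b) then gives $S_\infty-S_\tau=O(rL)$. By \eqref{eq:concave},
\[
-\Phi_t''(\hw_t)=\sum_{s\ge0}\frac{z_s^2}{(1-z_s/b)^2}+O(rL)=b^2R\,(1+O(r)),
\]
where we used that $R$ is of order $L$. So $v_t=(1+O(r))/(2R)$ for all $t\ge\tau$. The exponential term in Proposition~\ref{prop:capture}(b) is $o(1/L)$, and we obtain $2-T_\infty=(1+O(r))/(4R)$. Neither $T_\infty$ nor $R$ depends on $r$, so
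\begin{equation}\label{eq:gapR}
2-T_\infty=\frac{1+o(1)}{4R}.
\end{equation}
In particular $0<T_\infty<2$. Hence $z_t$ decays geometrically, and $m_t$ converges. Since $\beta_t\to T_\infty/2$, \eqref{eq:eff} and Lemma~\ref{lem:conc} give, for all large $t$,
\begin{equation}\label{eq:W}
m_t=1/b+o(1),\qquad W_t=2b^2+o(1).
\end{equation}

It remains to bound $R$. Let $\Psi_t(\om)=\Phi_t(\om)-\om\Phi_t'(\om)$. For $t\ge\tau$, \eqref{eq:laplace} gives $\Psi_t(\hw_t)=L+O(\log L)$, and $\Psi_t'=-\om\Phi_t''=O(L)$. So $\Psi_t(1/b)=(1+O(r))L$. Put $u_s=z_s/(b-z_s)$. Then $\Psi_t(1/b)=\sum_{s<t}(u_s-\log(1+u_s))$. Letting $t\to\infty$, and again using that $r$ is arbitrary,
\[
\sum_{s\ge0}u_s^2\,\ell(u_s)=(1+o(1))L,\qquad
\ell(u)=\frac{u-\log(1+u)}{u^2}=\int_0^1\frac{\xi\,d\xi}{1+\xi u}.
\]
The function $\ell$ is decreasing. Since $z_s\ge-b-O(\alpha)$, we have $u_s\ge-1/2-o(1)$. The ratio $M(b)/b$ is increasing on $(1,b_*)$, so it is below $1/b_*<2/3$, and \eqref{eq:zmax} gives $u_s\le2$. As $R=\sum u_s^2$, equation \eqref{eq:gapR} yields
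\[
\frac{2-\log3}{16}-o(1)\le L(2-T_\infty)\le\log2-\frac12+o(1).
\]
The two constants are $0.0563\ldots>1/18$ and $0.1931\ldots<1/5$.

Finally, consider a sequence of finite models as in the statement. For fixed $n$, the quantities $z_n$ and $T_n$ are polynomials in $z_0$ and finitely many moments of $\mu_0$. They therefore converge to their values for \eqref{eq:init}. Taking $n$ large and applying Lemma~\ref{lem:stable} proves the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Apply \eqref{eq:scale} with $q=2\sqrt P$. The entries of $G$ now have variance $\alpha^2/P$, and the off-diagonal entries of $Q_i$ have variance $1/(4P)$. A rotation of data space preserves the iterates, the NTK spectrum and the law of $(G,Q)$. So we may assume $z_0=(-b_P,0,\dots,0)$, with $b_P\to b$ in probability. ``Whp'' means with probability tending to one as $P\to\infty$.

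We use two classical facts. The first is Wigner's theorem: for each $j$, $P^{-1}\operatorname{tr}Q_1^j\to\int\om^j\,d\mu$ in probability, where $d\mu=\frac2\pi\sqrt{1-\om^2}\,d\om$. The second is that, for $k\le P$, the singular values of a $k\times P$ standard Gaussian matrix all lie within $\sqrt k+u$ of $\sqrt P$ with probability at least $1-2e^{-u^2/2}$ \citep{ds}. The second fact gives $\|G\|^2\le2\alpha^2$ whp for small $\rho$, which is the claim about $\lambda_0$.

We also have $\|Q\|\le6$ whp. Indeed, for unit vectors $u,\xi_1,\xi_2$, the variable $\sum_iu_i\,\xi_1^\top Q_i\xi_2$ is a centered Gaussian with variance at most $1/(2P)$. Its supremum is at most twice its largest absolute value on a product of three $1/6$-nets, which has at most $13^{3P}$ points. That value exceeds $3$ with probability at most $2\cdot13^{3P}e^{-9P}\to0$.

\emph{Choice of constants.} Let $z_t^\circ,T_t^\circ,W_t^\circ$ denote the solution in Theorem~\ref{thm:cont} for the semicircle law, and let $\mathcal N$ be its exceptional set. Put $s_t=\alpha^2+W_t^\circ/4$. We have $1/2<b^2/2<1.28$. By \eqref{eq:W}, we can therefore choose $\alpha_0$ so that, for $\alpha\in(0,\alpha_0)\setminus\mathcal N$, we have $T_\infty^\circ>1.6$ and $s_t\in[0.4,1.4]$ for all large $t$.

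Fix such an $\alpha$, and set $\gamma=(2-T_\infty^\circ)/4$. Given a tolerance $\iota>0$, fix $n$ with $s_n\in[0.4,1.4]$ and $|z_n^\circ|+|T_n^\circ-T_\infty^\circ|\le\iota$. Constants $C$ below may depend on $\alpha,b,n$, but not on $\rho,D,P$.

\emph{The first datapoint.} Let $\bar\theta_t$ be the GD iterates for the loss of the first datapoint alone. They depend only on $(b_P,G_1,Q_1)$, where $G_1$ is the first row of $G$. Given $Q_1$, the moment $G_1Q_1^jG_1^\top$ has mean $\alpha^2P^{-1}\operatorname{tr}Q_1^j$ and variance $2\alpha^4P^{-2}\operatorname{tr}Q_1^{2j}$. So it converges in probability to $\alpha^2\int\om^j\,d\mu$.

The first residual at $\bar\theta_t$, the squared norm of its gradient, and $|\bar\theta_t|^2$ are polynomials in $b_P$ and finitely many of these moments. For $t\le n$, they therefore converge in probability to $z_t^\circ$, $T_t^\circ$ and $W_t^\circ$.

\emph{The other datapoints.} Condition on $(b_P,G_1,Q_1)$. Let $z_\perp$ and $J_\perp$ denote the last $D-1$ rows of $z$ and $J$. The entries of $z_\perp(\bar\theta_t)$ are independent centered Gaussians with variance $(\alpha^2|\bar\theta_t|^2+|\bar\theta_t|^4/8)/P$. Hence, whp,
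\begin{equation}\label{eq:perp}
|z_\perp(\bar\theta_t)|\le C\sqrt\rho\qquad(t\le n).
\end{equation}
The rows of $J_\perp(\bar\theta_n)$ are independent centered Gaussians with covariance $(\bar sI+\bar\theta_n\bar\theta_n^\top/4)/P$, where $\bar s=\alpha^2+|\bar\theta_n|^2/4$. So $J_\perp(\bar\theta_n)$ has the law of $\sqrt{\bar s/P}\,X+\xi\bar\theta_n^\top/(2\sqrt P)$, where the $(D-1)\times P$ matrix $X$ and the vector $\xi\in\mathbb R^{D-1}$ are independent standard Gaussians.

Whp, the second term has norm at most $C\sqrt\rho$. So does the product of $J_\perp(\bar\theta_n)$ with the first row of $J(\bar\theta_n)$, since that row is fixed by the conditioning. Together with the singular value bound for $X$, this gives, whp,
\begin{equation}\label{eq:ntk}
\big\|JJ^\top(\bar\theta_n)-\operatorname{diag}(T_n^\circ,s_n,\dots,s_n)\big\|\le C\sqrt\rho .
\end{equation}

\emph{The full dynamics.} On the event $\|Q\|\le6$, $\|G\|\le1$, $b_P\le2$, the maps $z$, $J$ and $\Gamma(\theta)=\theta-J(\theta)^\top z(\theta)$ are bounded and Lipschitz on each ball around the origin, with constants independent of $D$ and $P$. By \eqref{eq:perp},
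\[
|\Gamma(\bar\theta_t)-\bar\theta_{t+1}|=|J_\perp(\bar\theta_t)^\top z_\perp(\bar\theta_t)|\le C\sqrt\rho\qquad(t<n).
\]
For small $\rho$, induction over these $n$ steps shows that the true iterate satisfies $|\theta_n-\bar\theta_n|\le C\sqrt\rho$.

Now choose $\rho$ so small that, whp, $|z(\theta_n)|\le2\iota$ and $JJ^\top(\theta_n)$ is within $2\iota$ of $\operatorname{diag}(T_\infty^\circ,s_n,\dots,s_n)$. This is possible by \eqref{eq:perp} and \eqref{eq:ntk}. If $\iota$ was chosen small enough in terms of $\gamma$, Lemma~\ref{lem:stable} applies at time $n$. So GD converges to zero loss, and
\[
|\eta\lambda_\infty-T_\infty^\circ|\le2(1+C_\gamma)\iota .
\]
The bounds on $T_\infty^\circ$ in Theorem~\ref{thm:cont} are strict, and $C_\gamma$ does not depend on $\iota$. For small enough $\iota$, the same bounds therefore hold for $\eta\lambda_\infty$. \qed

\end{document}
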